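\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tpsi}{\widetilde{\psi}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf A short proof of asymptotic normality for recursive integration of distributed spatial models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent To fit Gaussian process models to large brain images, Hector, Reich and Eloyan integrate local maximum likelihood estimators over a recursive partition of the spatial domain. We give a short proof that their integrated estimator is consistent and asymptotically normal. The proof rests on an exact identity: estimation errors, once scaled by information matrices, pass from one resolution to the next through the same linear map as the estimating functions. Only the local scores are ever expanded, and neither generalized method of moments theory nor a convergence rate for the weights is needed. Consistency of the variance estimator and equivalence of the recursive and sequential estimators follow at once.
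\end{abstract}

\section{Introduction}
\label{sec:introduction}

Studies of functional connectivity in the brain record outcomes at thousands of dependent locations, which puts a full Gaussian process likelihood out of reach. For their analysis of the Autism Brain Imaging Data Exchange, \citet{HRE} developed Multi-Resolution Recursive Integration (MRRI). It splits the spatial domain recursively, fits a model on each of the smallest sets, and merges the fits one resolution at a time. Inference with MRRI relies on their Theorem 1, which states that the final estimator is consistent and asymptotically normal, with covariance the inverse of a recursively defined Godambe information.

Local analyses can be merged in many ways, including composite likelihood \citep{Lindsay, Varin}, aggregated estimating equations \citep{LinXi} and the generalized method of moments (GMM) \citep{Hansen}. For a single resolution, \citet{HS2020, HS2021} study a closed-form meta-estimator through its asymptotic equivalence with a GMM estimator. The only proof for several resolutions that we know of is that of \citet{HRE}. As outlined in their Section 2.4, it first treats the estimators produced by one round of integration, and then continues by induction, with a recursive Taylor expansion at every resolution to obtain a rate for the estimating function. These estimating functions carry nested random weights, which are recomputed as the algorithm proceeds.

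Our proof does not expand the weighted estimating functions or bound them at any estimator. Each integration step averages estimators with matrix coefficients that sum to the identity, so it averages their errors with the same coefficients. This is a familiar device in the combination of forecasts and estimators \citep{BatesGranger, CJL}; see especially \citet[Sections 2.2--2.3]{LR}. We observe that for MRRI it reduces each step of the induction to one application of Slutsky's lemma. The nested weights are handled all at once, as continuous functions of sample moments of the local scores and their derivatives.

Section \ref{sec:method} defines the estimators, derives the error identity and states the results. Section \ref{sec:discussion} comments on their scope. Complete proofs are in the Appendix.

\section{Recursive Integration as a Linear Recursion}
\label{sec:method}

\subsection{Problem set-up}

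The data are $N$ independent replicates $(y_i,X_i)$. Given the covariates $X_i$, the outcome $y_i$ is a Gaussian vector indexed by a finite set $\mS$ of locations. Its mean and covariance are known up to $\theta\in\Theta\subseteq\mathbb{R}^p$, whose true value is $\theta_0$. The domain $\mS$ is split into $K_1$ sets, each of these into $K_2$ sets, and so on for $M$ resolutions. The partition and $p$ stay fixed as $N\to\infty$.

We view the sets as nodes of a tree and write a single letter for the index $k_1\ldots k_m$ of \citet{HRE}. The root $0$ is the whole domain, and the leaves $\ell$ are the sets at resolution $M$. At an internal node $a$, the symbol $\{x_b\}_b$ denotes the vectors or matrices $x_b$ stacked vertically over the children $b$ of $a$. We write $x^{\otimes2}=xx^\top$, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

Let $\psi_{i\ell}(\theta)\in\mathbb{R}^p$ be the score of replicate $i$ on leaf $\ell$. The local maximum likelihood estimator (MLE) $\hth_\ell$ solves $\sum_{i=1}^N\psi_{i\ell}(\hth_\ell)=0$. Scores of one replicate on different leaves are in general dependent.

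\subsection{Recursive Model Integration}
\label{subsec:recursive}

\subsubsection{Weighted Estimating Functions}

MRRI evaluates its weights at several different estimators. To treat these cases together, give each leaf its own evaluation point $t_\ell\in\Theta$ and let $t=(t_\ell)$. At the leaves, put
\[
\tpsi_{i\ell}=\psi_{i\ell}(t_\ell),\qquad J_\ell=J_\ell(t_\ell)=-\frac1N\sum_{i=1}^N\nabla_\theta\psi_{i\ell}(t_\ell).
\]
At an internal node $a$, define the stacked estimating function, its sensitivity and variability, and then the weight, the weighted estimating function and the information:
\begin{equation}
\label{e:sample}
\begin{aligned}
\psi_{ia}&=\{\tpsi_{ib}\}_b, &\qquad S_a^\top&=\{J_b\}_b, &\qquad V_a&=\frac1N\sum_{i=1}^N\psi_{ia}^{\otimes2},\\
W_a&=S_aV_a^{-1}, & \tpsi_{ia}&=W_a\{\tpsi_{ib}\}_b, & J_a&=W_a\{J_b\}_b .
\end{aligned}
\end{equation}
These quantities depend on $t$ only through the leaves below $a$. With the weights held fixed, as in equation (4) of \citet{HRE}, the negative Jacobian of $N^{-1}\sum_i\tpsi_{ia}$ is $W_aS_a^\top=J_a$. This is why each sensitivity matrix has the children's informations as its blocks.

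\subsubsection{The Recursive Estimator}

Starting from the local MLEs and moving toward the root, define
\begin{equation}
\label{e:estimator}
\hth_a=J_a^{-1}W_a\{J_b\hth_b\}_b .
\end{equation}
All matrices on the right are evaluated at the point $t^a$ given by $t^a_\ell=\hth_b$, where $b$ is the child of $a$ that contains $\ell$. Thus the weights below $b$ are recomputed once $\hth_b$ is known. The recursive estimator $\hth_r$ is \eqref{e:estimator} at the root. If an inverse does not exist or an evaluation point leaves $\Theta$, the estimator may be defined arbitrarily; the proofs show that the probability of this tends to zero.

Formula \eqref{e:estimator} is equations (3) and (5) of \citet{HRE}. They use sums where we use averages, and their equation (4) attaches a minus sign to $\tpsi_{ia}$. Both the factor $N$ and the sign cancel in the estimator.

\subsubsection{An Exact Identity for the Errors}

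The last equation in \eqref{e:sample} gives $J_a\theta_0=W_a\{J_b\theta_0\}_b$. Subtracting this from $J_a\hth_a=W_a\{J_b\hth_b\}_b$ yields
\begin{equation}
\label{e:identity}
J_a(\hth_a-\theta_0)=W_a\bigl\{J_b(\hth_b-\theta_0)\bigr\}_b .
\end{equation}
This is the rule $\tpsi_{ia}=W_a\{\tpsi_{ib}\}_b$, applied to scaled errors in place of estimating functions. It has no remainder, and it holds wherever the matrices in \eqref{e:estimator} are evaluated.

\subsection{Multi-Resolution Large-Sample Theory}
\label{subsec:asymptotics}

The population quantities follow the same recursion. Let $\tphi_{i\ell}=\psi_{i\ell}(\theta_0)$ and $j_\ell=-\E\nabla_\theta\psi_{i\ell}(\theta_0)$ at the leaves, and at an internal node let
\begin{equation}
\label{e:population}
\begin{aligned}
\phi_{ia}&=\{\tphi_{ib}\}_b, &\qquad s_a^\top&=\{j_b\}_b, &\qquad v_a&=\E\,\phi_{ia}^{\otimes2},\\
w_a&=s_av_a^{-1}, & \tphi_{ia}&=w_a\{\tphi_{ib}\}_b, & j_a&=w_a\{j_b\}_b .
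\end{aligned}
\end{equation}
At the root, $j_0=s_0v_0^{-1}s_0^\top$ is the Godambe information $j_0(\theta_0)$ of \citet{HRE}. Their population weights vary with $\theta$, but this does not affect the sensitivities at $\theta_0$. In the product rule for $w_a(\theta)\phi_{ia}(\theta)$, the derivative of the weight multiplies the mean-zero vector $\phi_{ia}(\theta_0)$, so the negative expected Jacobian is still $w_as_a^\top=j_a$.

We assume the following for every leaf $\ell$ and internal node $a$.
\begin{enumerate}
\item[(C1)] The replicates are identically distributed, $\E\psi_{i\ell}(\theta_0)=0$ and $\E\|\psi_{i\ell}(\theta_0)\|^2<\infty$.
\item[(C2)] The score $\psi_{i\ell}$ is continuously differentiable on a ball $B\subseteq\Theta$ centered at $\theta_0$, and $D_i=\max_\ell\sup_{\theta\in B}\|\nabla_\theta\psi_{i\ell}(\theta)\|$ has finite mean.
\item[(C3)] The matrices $j_\ell$ and $v_a$ are positive definite.
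\item[(C4)] The local MLE is consistent: $\hth_\ell\pto\theta_0$.
\end{enumerate}
By (C3) and induction, every $s_a$ has rank $p$ and every $j_a$ is positive definite.

Apart from the invertibility of $v_a$, which is needed to define $j_0$, these are the usual conditions for asymptotic normality of a single local estimator; compare \citet[Condition 4.1]{JS}. \citet{HRE} defer their formal assumptions to a supplement that we have not seen, so we match ours to their main text. There the scores are unbiased and additive, and the population matrices do not depend on $i$, as in (C1). Condition (C3) is their standing assumption, since $j_\ell=\E\psi_{i\ell}(\theta_0)^{\otimes2}$ by Bartlett's identity. They obtain (C4) from uniqueness of the root, a classical step that we include in Appendix \ref{app:conditions} along with the case of fixed covariates. In (C2), an integrable $D_i$ replaces the nonrandom Lipschitz constant of \citet[condition (A.2)]{HS2020}.

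\begin{theorem}
\label{t:main}
Under (C1)--(C4), as $N\to\infty$, $\hth_r\pto\theta_0$ and $\sqrt N(\hth_r-\theta_0)\dto\mN(0,j_0^{-1})$. Moreover, at every node $a$,
\begin{equation}
\label{e:linear}
\sqrt N(\hth_a-\theta_0)=j_a^{-1}Z_a+o_p(1),\qquad\text{where } Z_a=\frac1{\sqrt N}\sum_{i=1}^N\tphi_{ia}.
\end{equation}
\end{theorem}

At a leaf, \eqref{e:linear} is the ordinary linearization of an MLE. Identity \eqref{e:identity} carries it to the root, because the weights converge and $Z_a=w_a\{Z_b\}_b$. Convergence of the weights also justifies the standard errors.

\begin{corollary}
\label{c:variance}
Under (C1)--(C4), if $J_0$ is evaluated with $t_\ell=\hth_r$ for all $\ell$, then $J_0^{-1}\pto j_0^{-1}$.
\end{corollary}

\subsection{Sequential Model Integration}

\citet{HRE} also give a cheaper scheme that never recomputes its weights. In our notation, it evaluates \eqref{e:estimator} at $t_\ell=\hth_\ell$ at every node. Let $\hth_s$ be the resulting estimator at the root.

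\begin{corollary}
\label{c:sequential}
Under (C1)--(C4), $\sqrt N(\hth_s-\hth_r)\pto0$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Above the leaves, the proof consists of identity \eqref{e:identity}, the continuous mapping theorem and Slutsky's lemma. From the local models it takes only the linearization of the MLEs, convergence of the sample moments of the scores and their derivatives, and a joint central limit theorem for the scores. Any other conditions that supply these facts can replace (C1), (C2) and (C4). The argument also explains why recomputing the weights has no first-order effect: in \eqref{e:identity} they multiply errors that are already of order $N^{-1/2}$, so only their limits matter.

Like the original theorem, ours concerns a fixed partition. If the number of sets grew with $N$, continuity of the weights would have to be replaced by quantitative bounds.

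\appendix

\section{Proofs}

\subsection{Local Estimators}

The first lemma is classical \citep[see, e.g.,][Section 3]{NM}. Its proof contains the only expansion in the paper.

\begin{lemma}
\label{l:local}
For every leaf $\ell$ and every random sequence $0\le\delta_N\pto0$,
\begin{equation}
\label{e:hessian}
\sup_{\|\theta-\theta_0\|\le\delta_N}\|J_\ell(\theta)-j_\ell\|\pto0 .
\end{equation}
Moreover, \eqref{e:linear} holds at $\ell$.
\end{lemma}

\begin{proof}
For small $\delta>0$, let $\omega_i(\delta)=\sup_{\|\theta-\theta_0\|\le\delta}\|\nabla_\theta\psi_{i\ell}(\theta)-\nabla_\theta\psi_{i\ell}(\theta_0)\|\le2D_i$. By the law of large numbers,
\[
\sup_{\|\theta-\theta_0\|\le\delta}\|J_\ell(\theta)-j_\ell\|
\le\frac1N\sum_{i=1}^N\omega_i(\delta)+\|J_\ell(\theta_0)-j_\ell\|=\E\omega_1(\delta)+o_p(1).
\]
Dominated convergence gives $\E\omega_1(\delta)\to0$ as $\delta\to0$, which proves \eqref{e:hessian}. By (C4), $\hth_\ell\in B$ with probability tending to one, and then the score equation gives
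\[
Z_\ell=\Bigl[\int_0^1J_\ell\bigl(\theta_0+x(\hth_\ell-\theta_0)\bigr)\,dx\Bigr]\sqrt N(\hth_\ell-\theta_0).
\]
By \eqref{e:hessian}, the bracket converges in probability to the invertible matrix $j_\ell$. Since $Z_\ell=O_p(1)$ by (C1), \eqref{e:linear} follows.
\end{proof}

\subsection{Convergence of the Weights}

\begin{lemma}
\label{l:weights}
Let $a$ be an internal node, and suppose that $t_\ell=\theta_0+O_p(N^{-1/2})$ for each leaf $\ell$ below $a$. The $t_\ell$ may depend on the data in any way. Then, evaluated at $t$, $W_a\pto w_a$, $J_a\pto j_a$ and $J_b\pto j_b$ for each child $b$ of $a$.
\end{lemma}

\begin{proof}
Stack the scores $\psi_{i\ell}(t_\ell)$ of the leaves below $a$ into a vector $u_i$, and the scores $\psi_{i\ell}(\theta_0)$ into $u_i^0$. Put $G=N^{-1}\sum_iu_i^{\otimes2}$ and $g=\E(u_i^0)^{\otimes2}$. With probability tending to one all $t_\ell$ lie in $B$, and then (C2) gives
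\[
\frac1N\sum_{i=1}^N\|u_i-u_i^0\|^2\le
\Bigl(N\sum_\ell\|t_\ell-\theta_0\|^2\Bigr)\Bigl(\frac1N\sum_{i=1}^ND_i\Bigr)\Bigl(\frac1N\max_{i\le N}D_i\Bigr).
\]
The first two factors are $O_p(1)$. The third is $o_p(1)$, because $\sum_{i\le N}\Pr(D_i>\varepsilon N)\le\varepsilon^{-1}\E[D_1\mathbf{1}(D_1>\varepsilon N)]\to0$ for each $\varepsilon>0$. The Cauchy--Schwarz inequality and the law of large numbers now give $G=N^{-1}\sum_i(u_i^0)^{\otimes2}+o_p(1)\pto g$. Also $J_\ell(t_\ell)\pto j_\ell$ by \eqref{e:hessian}.

Recursion \eqref{e:sample} applies the same matrices to every replicate. Hence, at each internal node $c$ equal to or below $a$, we have $\psi_{ic}=L_cu_i$ and $V_c=L_cGL_c^\top$, where $L_c$ is formed by stacking and multiplying coordinate projections and weights from nodes strictly below $c$. The matrices in the lemma are therefore obtained from $(G,(J_\ell))$ by a fixed, finite sequence of stackings, transpositions, products and inversions. By \eqref{e:population}, the same sequence applied to $(g,(j_\ell))$ gives their population versions. At that point the matrices inverted are the $v_c$, which are nonsingular by (C3). The map is thus defined and continuous near $(g,(j_\ell))$, and the continuous mapping theorem finishes the proof.
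\end{proof}

\subsection{Proofs of the Theorem and Corollaries}

\begin{proof}[Proof of Theorem \ref{t:main}]
Each $\tphi_{ia}$ is a nonrandom linear function of the local scores at $\theta_0$. It has mean zero and finite variance by (C1), so $Z_a=O_p(1)$.

Lemma \ref{l:local} gives \eqref{e:linear} at the leaves. Suppose that \eqref{e:linear} holds at every child $b$ of $a$. Then $\hth_b=\theta_0+O_p(N^{-1/2})$, so Lemma \ref{l:weights} applies at $t^a$. By \eqref{e:identity} and Slutsky's lemma,
\[
\sqrt N(\hth_a-\theta_0)=J_a^{-1}W_a\bigl\{J_b\sqrt N(\hth_b-\theta_0)\bigr\}_b
=j_a^{-1}w_a\{Z_b\}_b+o_p(1)=j_a^{-1}Z_a+o_p(1).
\]
Thus \eqref{e:linear} holds at every node. At the root, $\tphi_{i0}$ has covariance $w_0v_0w_0^\top=j_0$, so $Z_0\dto\mN(0,j_0)$ by the central limit theorem. Hence $\sqrt N(\hth_r-\theta_0)\dto\mN(0,j_0^{-1})$, and consistency follows.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c:variance} and \ref{c:sequential}]
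For Corollary \ref{c:variance}, apply Lemma \ref{l:weights} at the root with $t_\ell=\hth_r$. For Corollary \ref{c:sequential}, Lemma \ref{l:local} shows that Lemma \ref{l:weights} applies with $t_\ell=\hth_\ell$. The same induction then gives $\sqrt N(\hth_s-\theta_0)=j_0^{-1}Z_0+o_p(1)$, and we subtract \eqref{e:linear} at the root.
\end{proof}

\section{Remarks on the Conditions}
\label{app:conditions}

\paragraph{Consistency from a unique root.} Suppose that $\Theta$ is compact, that $\psi_{i\ell}$ is continuous on $\Theta$ with $\E\sup_\Theta\|\psi_{i\ell}\|<\infty$, and that $\theta_0$ is the only zero of $h(\theta)=\E\psi_{i\ell}(\theta)$. For independent, identically distributed functions that are continuous and integrably dominated on a compact set, the mean is continuous and the sample average converges to it uniformly in probability \citep[Lemma 2.4]{NM}. Hence $\|h(\hth_\ell)\|\le\sup_\Theta\|h-N^{-1}\sum_i\psi_{i\ell}\|\pto0$. Since $\|h\|$ is bounded away from zero outside each neighborhood of $\theta_0$, (C4) follows.

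\paragraph{Sensitivities from Bartlett's identity.} \citet{HRE} note that the sensitivities can be computed by Bartlett's identity, that is, with $N^{-1}\sum_i\tpsi_{ib}^{\otimes2}$ in place of $J_b$. At an internal node the two formulas agree, since $W_bV_bW_b^\top=J_b$. At a leaf the new $J_\ell$ is a diagonal block of $G$, and so converges to $\E\psi_{i\ell}(\theta_0)^{\otimes2}=j_\ell$. Lemma \ref{l:weights}, the theorem and the corollaries therefore hold for this version as well.

\paragraph{Fixed covariates.} Identical distribution can be dropped from (C1). For independent replicates, read the expectations that define $g$, $j_\ell$ and $v_a$ as limits of averages over $i$, assumed to exist. Assume that the families $(\|\psi_{i\ell}(\theta_0)\|^2)_i$ and $(D_i)_i$ are uniformly integrable, and that $\sup_i\E\omega_i(\delta)\to0$ as $\delta\to0$. Uniform integrability gives the weak laws of large numbers, the bound on $\max_iD_i$ and Lindeberg's condition. The proofs then go through with $\sup_i\E\omega_i(\delta)$ as an upper bound in place of $\E\omega_1(\delta)$.

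\end{document}
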